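# The Price of Value Feedback in Max-Min Multi-Objective Reinforcement Learning: From Lower Bounds to Matching Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

The max-min algorithm of Park et al. (2024) tunes a weight vector from estimates of optimal scalarized values, and then deploys the policy belonging to that weight. We determine how well any method of this type can perform. Although the max-min value can be estimated at rate $\varepsilon^{-2}$, an $\varepsilon$-optimal policy requires order $\varepsilon^{-4}$ noisy evaluations, whatever entropy coefficients are used. We also identify the dependence on the horizon and on the numbers of objectives and actions. Gaussian smoothing attains the optimal rate if the perturbed policies are kept and mixed, whereas returning a single softmax policy provably costs more. If the values carry a systematic error $\delta$, a loss of order $\sqrt\delta$ is unavoidable with any number of evaluations.

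## 1. Introduction and Motivation

In multi-objective reinforcement learning (MORL), an agent receives several rewards, and the max-min criterion asks it to maximize the smallest expected return. Consider a finite multi-objective Markov decision process (MOMDP) with rewards $r(s,a)\in[0,1]^K$, at most $A$ actions, and discount factor $\gamma\in[0,1)$. With normalized returns, the target is

$$\mathrm{OPT}=\max_\pi\min_{k}J_k(\pi),\qquad J(\pi)=(1-\gamma)\,\mathbb E_\pi\sum_{t\ge0}\gamma^t r_t .$$

Park et al. (2024) reduce this problem to convex minimization over scalarization weights. They observe that the optimal weight need not determine a fair policy, and they restore the correspondence by entropy regularization. Their algorithm evaluates the optimal soft value at Gaussian perturbations of the current weight, takes an estimated gradient step, and eventually returns one softmax policy. The weight update sees only scalar values, so the inner solver is ordinary single-objective RL.

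How much could be gained from a better gradient estimator, weight optimizer, or entropy schedule? There appears to be considerable room. Smoothing methods have an $\varepsilon^{-4}$ guarantee under noise, while other methods minimize convex functions at rate $\varepsilon^{-2}$. We show that this improvement is impossible when the goal is a policy.

Put

$$H=\frac1{1-\gamma},\qquad \Lambda=H\log A,\qquad D=\min\{K,\Lambda\}.$$

For $\varepsilon\le c/\sqrt K$, our results are as follows. Tildes hide logarithmic factors.

| Output | Noisy evaluations required | Largest tolerable systematic error |
|---|---|---|
| Mixture of scalarized optimal policies | $\Theta(KD\log K/\varepsilon^4)$ | $\widetilde\Theta(\varepsilon^2/D)$ |
| One softmax policy | $\widetilde\Theta(K\Lambda^2/\varepsilon^4)$ | $\widetilde\Theta(\varepsilon^2/\Lambda)$ |

We make three contributions:

1) We prove lower bounds against all adaptive choices of weights and entropy coefficients. They hold even when the transitions are known.

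2) We show that Gaussian smoothing is optimal, without regularization, if one deploys the perturbed policies that the algorithm of Park et al. discards.

3) We bound the radius of analyticity of the soft value, and use this to match the lower bounds for a single softmax policy up to logarithms.

## 2. Weight Learning as Zeroth-Order Optimization

Let $\Omega(\pi)=(1-\gamma)\mathbb E_\pi\sum_t\gamma^t\mathcal H(\pi(\cdot|s_t))\in[0,\log A]$ be the normalized entropy of $\pi$. For $w\in\mathbb R^K$ and $\alpha\ge0$, define

$$\mathcal L_\alpha(w)=\max_\pi\{w\cdot J(\pi)+\alpha\Omega(\pi)\}.$$

Up to the factor $1-\gamma$, these are the objectives of problems **P2** and **P2'** of Park et al. Let $\pi_{w,\alpha}$ be the optimal softmax policy when $\alpha>0$. Let $\pi_{w,0}$ be the greedy optimal policy with uniform tie-breaking.

The function $\mathcal L_\alpha$ is convex, and $J(\pi_{w,\alpha})$ is a subgradient at $w$. For $\alpha>0$ the function is differentiable (Park et al., Theorem 4.3), so this subgradient is the gradient.

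**Queries.** An algorithm adaptively chooses pairs $(w,\alpha)$ with $\sum_kw_k=1$ and receives $\mathcal L_\alpha(w)+\xi$. Negative weights are allowed. Other positive sums reduce to this case by rescaling $w$, $\alpha$ and the error. We consider two kinds of error:

- For *noisy values*, the errors $\xi$ are independent $\mathcal N(0,1)$ variables.
- For *$\delta$-inexact values*, the errors are arbitrary subject to $|\xi|\le\delta$.

**Output.** The algorithm returns a finitely supported distribution $\nu$ over such pairs. One pair is drawn at the start of an episode, and $\pi_{w,\alpha}$ is executed. The return is $J(\nu)=\mathbb E_\nu J(\pi_{w,\alpha})$, and the *loss* is $\mathrm{OPT}-\min_kJ_k(\nu)$. The loss is nonnegative because the set of achievable returns is convex.

We call $\nu$ *$\varepsilon$-optimal* if its loss is at most $\varepsilon$. An algorithm *succeeds* if its output is $\varepsilon$-optimal with probability at least $3/4$ on every instance.

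This model isolates the weight update of Park et al. and grants it exact deployed policies. It does not cover methods that observe the vector returns of those policies.

## 3. The Limits of Value Feedback

Throughout, $K,A\ge2$ and $0<\varepsilon\le10^{-8}$. The symbols $c,C$ denote positive universal constants, which we have not optimized.

### 3.1 Noisy Values

Let $T_{\rm mix}$ be the smallest number of noisy queries with which an algorithm can succeed. Define $T_{\rm one}$ in the same way when $\nu$ must be a point mass.

**Theorem 3.1.** *For every $\gamma\in[0,1)$,*

$$c\,\frac{KD\log\min\{K,D/\varepsilon\}}{\varepsilon^4}\le T_{\rm mix}\le C\,\frac{KD\log K}{\varepsilon^4}.$$

The two sides agree up to a constant whenever $K$ is bounded by a fixed power of $D/\varepsilon$. For example, two actions and $H\ge K$ give $T_{\rm mix}=\Theta(K^2\log K/\varepsilon^4)$.

**Theorem 3.2.** *We have $T_{\rm one}\le K\Lambda^2\varepsilon^{-4}\,\mathrm{polylog}(K\Lambda/\varepsilon)$. If $\varepsilon\sqrt K\le10^{-4}$, then*

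$$T_{\rm one}\ge c\,\frac{K\Lambda^2\log K}{\varepsilon^4}.$$

In this range, insisting on one softmax policy costs an extra factor of at least $c\Lambda^2/D\ge cH\log A$.

### 3.2 Inexact Values

Let $\delta_{\rm mix}$ and $\delta_{\rm one}$ be the suprema of the errors $\delta$ for which the corresponding task can be solved with finitely many $\delta$-inexact queries.

**Theorem 3.3.** *We have*

$$\frac{c\,\varepsilon^2}{\Lambda\log(1/\varepsilon)}\le\delta_{\rm one}\le\frac{C\varepsilon^2}{\Lambda},
\qquad
\max\Big\{\delta_{\rm one},\frac{c\,\varepsilon^2}{K}\Big\}\le\delta_{\rm mix}\le\frac{C\varepsilon^2}{D}.$$

*Both impossibility statements hold even if the algorithm is given a complete model with the true transitions and with rewards within $\delta$ of the true ones.*

The last assertion has a consequence for transfer. A max-min *policy* computed in such a model loses at most $2\delta$ in the true environment. If instead one computes *weights* in the model and retrains perfectly in the true environment, the worst-case loss is $\Omega(\min\{1,\sqrt{D\delta}\})$. Randomizing the weights and entropy coefficients does not avoid this.

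We prove the impossibility statements in Section 4 and give the algorithms in Section 5.

## 4. Hard Instances for Weight Learning

### 4.1 An Example of Sensitivity

The following example motivates the construction. An agent sees a bonus $x$, uniform on $[-R,R]$, chooses $\sigma\in\{\pm1\}$, and receives $(x\sigma+\sigma,\ x\sigma-\sigma)$. With $u=w_1-w_2$, the scalarized optimum is $\sigma=\mathrm{sign}(x+u)$.

Choosing $|u|>R$ forfeits the bonus. If $R$ is a large multiple of $\varepsilon$, a good mixture must therefore put most of its mass on $|u|\le R$. In that interval the imbalance is $\mathbb E\sigma=u/R$. Shifting the bonus by $\eta$ changes every value by at most $\eta$, but changes the imbalance by about $\eta/R$. Hence shifts of order $\varepsilon^2$ must be detected.

The full construction divides the bonus among many decisions and hides the shifts among many objectives. It also adds a state in which a large entropy coefficient is costly.

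### 4.2 The Construction

Set $\kappa=\lfloor\log_2A\rfloor$, $g=10^4\varepsilon$ and $N=\lfloor1/(1000\varepsilon)\rfloor$. Choose positive integers $b,m,M$ and a real number $R$ with

$$b\le\kappa(\lfloor H/2\rfloor+1),\quad m\le \frac N{10^4},\quad n:=bmM\le \frac K2,\quad \frac g{\kappa H}\le R\le\frac gb. \tag{1}$$

Put $\eta=R/N$, so that $bm\eta\le\varepsilon$.

There are $b$ *blocks*, each with $m$ *slots*. An instance is indexed by $\theta\in\{0,\dots,M\}^{b\times m}$. Slot $(j,\ell)$ is *empty* if $\theta_{j\ell}=0$.

**Rewards.** There is a common reward $z$, and there are $n$ features $y_{j\ell i}$ with $1\le i\le M$. The objectives are

$$\tfrac12+\tfrac14(z\pm y_{j\ell i}).$$

If $K>2n$, we repeat one of them. An action consists of $\kappa$ signs. The process starts in each of two branches with probability $1/2$.

**First branch.** This is one absorbing state. Here $y=0$, and $z$ is $g$ times the average of the signs currently chosen.

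**Second branch.** At time $t_j=\lfloor(j-1)/\kappa\rfloor$, the state reveals a context for block $j$. The context consists of a bonus $x_j$, uniform on $\{-N\eta,\dots,N\eta\}$, and uniform signs $v_{j\ell i}$ for $1\le\ell\le m$ and $0\le i\le M$. All these variables are independent.

Each block revealed at a given time is assigned its own action coordinate, which selects a sign $\sigma_j$. Unassigned coordinates have no effect. The state records the context and the choice. At every time $t\ge t_j$, block $j$ contributes

$$\sigma_jv_{j\ell i}\ \text{ to }y_{j\ell i}\quad(i\ge1),
\qquad
\sigma_j\Big(x_j+\eta\sum_\ell v_{j\ell\theta_{j\ell}}\Big)\ \text{ to }z .$$

Once all blocks are decided, the state is absorbing.

Since $|z|\le g+\varepsilon\le1$, all rewards lie in $[0,1]$. The transitions do not depend on $\theta$. The signs $v_{j\ell0}$ belong to no feature. Their purpose is to make an empty slot add the same amount of randomness as a filled one.

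For weights summing to one, $w\cdot r=\frac12+\frac14(z+\tilde w\cdot y)$, where $\tilde w$ is determined by $w$. Define

$$X_j=\sum_{\ell,\ i\ge1}\tilde w_{j\ell i}v_{j\ell i}+\eta\sum_\ell v_{j\ell\theta_{j\ell}},\qquad
\tau=\frac{4\alpha}H,\qquad \omega_j=\frac{\gamma^{t_j}}2 .$$

As $t_j\le H/2$, we have $\omega_j\in[1/4,1/2]$. Also define

$$\Phi_\tau(s)=\tau\log\big(2\cosh(s/\tau)\big),\qquad \varphi_\tau(s)=\mathbb E\tanh\big((s+x_j)/\tau\big).$$

At $\tau=0$ we read $\Phi_0(s)=|s|$ and $\tanh(s/0)=\mathrm{sign}(s)$.

**Lemma 4.1.** *Under $\pi_{w,\alpha}$, each sign in the first branch has mean $\tanh(g/(\kappa H\tau))$. Given its context, $\sigma_j$ has mean $\tanh((X_j+x_j)/\tau)$. Up to a term independent of $\theta$,*

$$\mathcal L^\theta_\alpha(w)=\sum_j\frac{\omega_j}4\,\mathbb E\,\Phi_\tau(X_j+x_j). \tag{2}$$

*The function $\varphi_\tau$ is odd and nondecreasing. If $\tau\le R$ and $|s|\le R$, then*

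$$|\varphi_\tau(s\pm\eta)-\varphi_\tau(s)|\ge\frac1{4N}. \tag{3}$$

*Proof.* See Appendix A.

It follows that the normalized return of a feature under a mixture $\nu$ is

$$Y_{j\ell i}=\omega_j\,\mathbb E_{\nu,v}\big[v_{j\ell i}\,\varphi_\tau(X_j)\big]. \tag{4}$$

Call block $j$ *regular* for $(\nu,\theta)$ if $\Pr_{\nu,v}(\tau>R\text{ or }|X_j|>R)\le1/4$.

**Lemma 4.2.** *If $\nu$ is $\varepsilon$-optimal for $\theta$, then $\|Y\|_\infty\le5\varepsilon$. Moreover, at most $b/16$ blocks are irregular in each of the following cases:*

*(i) $R=g/b$;*

*(ii) $b=1$, $\nu$ is a point mass, and $\varepsilon\sqrt n\le10^{-4}$.*

*Proof.* See Appendix B.

### 4.3 Proof of the Lower Bounds

Call $\theta'$ a *child* of $\theta$, and $\theta$ a *parent* of $\theta'$, if $\theta'$ is obtained by filling one empty slot of $\theta$. We first show that such instances need different outputs, and then that their values are hard to distinguish.

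**Lemma 4.3.** *Let $\theta'$ be a child of $\theta$ that differs from it in block $j$. Suppose that $\nu$ is $\varepsilon$-optimal for $\theta$ and that $j$ is regular for $(\nu,\theta)$. Then $\nu$ is not $\varepsilon$-optimal for $\theta'$, nor for any other parent of $\theta'$.*

*Proof.* Suppose that slot $(j,\ell)$ is filled with $i$, and write $v=v_{j\ell i}$. Let $X_j$ refer to the instance $\theta$. We claim that in each instance named in the conclusion, $Y_{j\ell i}$ is obtained from (4) by replacing $X_j$ with $X_j+\eta(v-v')$, where $v'$ is another context sign.

For $\theta'$, and for a parent of $\theta'$ obtained by emptying a slot in another block, take $v'=v_{j\ell0}$.

Now consider a parent obtained by emptying $(j,\ell_2)$, where $\ell_2\neq\ell$ and $\theta'_{j\ell_2}=i_2$. The two slots contribute $\eta(v+v_{j\ell_20})$ in this parent, and $\eta(v_{j\ell0}+v_{j\ell_2i_2})$ in $\theta$. In the parent's expectation we may replace $v_{j\ell_20}$ by $v_{j\ell0}$, because neither sign occurs elsewhere in it. The claim then holds with $v'=v_{j\ell_2i_2}$.

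Hence $Y_{j\ell i}$ changes by

$$\omega_j\,\mathbb E\Big[v\big\{\varphi_\tau(X_j+\eta(v-v'))-\varphi_\tau(X_j)\big\}\Big].$$

The integrand is nonnegative by monotonicity. By regularity, the event $\{v\ne v',\ \tau\le R,\ |X_j|\le R\}$ has probability at least $1/4$. On this event the integrand is at least $1/(4N)$ by (3). The change is therefore at least $1/(64N)>10\varepsilon$. By Lemma 4.2, $\nu$ cannot be $\varepsilon$-optimal in both instances. ∎

**Lemma 4.4.** *For every $\theta$ and every query $(w,\alpha)$,*

$$\sum_{\theta'\text{ child of }\theta}\big(\mathcal L^{\theta'}_\alpha(w)-\mathcal L^\theta_\alpha(w)\big)^2\le\frac{b\eta^2}{64}.$$

*Proof.* Fix an empty slot $(j,\ell)$ and write $X_j+x_j=U+\eta v_{j\ell0}$. The sign $v_{j\ell0}$ is independent of $U$. For $s=\pm1$, decompose

$$\Phi_\tau(U+\eta s)=\Phi^+(U)+s\,\Phi^-(U),\qquad
\Phi^\pm(U)=\frac{\Phi_\tau(U+\eta)\pm\Phi_\tau(U-\eta)}2 .$$

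Since $\Phi_\tau$ is 1-Lipschitz, $|\Phi^-|\le\eta$. By (2), filling the slot with $i$ changes the value by

$$\frac{\omega_j}4\,\mathbb E[v_{j\ell i}\Psi_j],\qquad
\Psi_j=\mathbb E\big[\Phi^-(U)\mid (v_{j\ell'i'})_{\ell',\,i'\ge1}\big].$$

The function $\Psi_j$ is the same for all empty slots of block $j$, because their zero-indexed signs are exchangeable. The signs $v_{j\ell i}$ are orthonormal, so Bessel's inequality gives $\sum_{\ell,i}(\mathbb E\,v_{j\ell i}\Psi_j)^2\le\eta^2$. Now sum over the blocks, using $\omega_j/4\le1/8$. ∎

**Proof of the lower bounds in Theorems 3.1 and 3.2.** Consider a successful algorithm with $T$ queries, in either case of Lemma 4.2. Let $P_\theta$ be the law of its transcript and output on instance $\theta$. Put $q=bm$ and $a=\lfloor q/2\rfloor$.

Draw $\theta$ uniformly among the instances with $a$ filled slots, and draw a uniform child $\theta'$. Let $E$ be the event that the output $\nu$ is $\varepsilon$-optimal for $\theta$ and that the changed block is regular for $(\nu,\theta)$.

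First run the algorithm on $\theta$. When it succeeds, irregular blocks contain at most $q/16$ slots, while at least $q/2$ slots are empty. Thus $E$ has probability at least $\frac34\cdot\frac78>\frac58$.

Now run it on $\theta'$. Given $\theta'$, the instance $\theta$ is uniform among $a+1$ parents. By Lemma 4.3, the corresponding events $E$ are disjoint, and each implies failure on $\theta'$. Thus $E$ has probability at most $1/(4(a+1))$.

The relative entropy between Bernoulli laws with means $p$ and $p'$ is at least $p\log(1/p')-\log2$. Data processing therefore gives

$$\mathbb E\,\mathrm{KL}(P_\theta\|P_{\theta'})\ge\tfrac58\log(4(a+1))-\log2\ge\tfrac18\log(2q).$$

By the chain rule, $\mathrm{KL}(P_\theta\|P_{\theta'})$ is half the expected sum of the squared value differences at the queries. This expectation is taken under $P_\theta$ for every child, so Lemma 4.4 applies query by query. There are at least $n/2$ children, and so the left side is at most $Tb\eta^2/(64n)$. Consequently,

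$$T\ge\frac{8n\log(2q)}{b\eta^2}. \tag{5}$$

For Theorem 3.1, choose

$$b=\min\{\lfloor K/2\rfloor,\ \kappa(\lfloor H/2\rfloor+1)\},\qquad R=g/b.$$

For Theorem 3.2, choose $b=1$ and $R=g/(\kappa H)$. In both cases take

$$m=\min\{\lfloor K/(2b)\rfloor,\lfloor N/10^4\rfloor\},\qquad M=\lfloor K/(2bm)\rfloor .$$

Since $\lfloor H/2\rfloor+1\le H$, the conditions (1) hold, and $n\ge K/4$.

In the first case, $b=\Theta(D)$, $\eta=\Theta(\varepsilon^2/D)$ and $q=\Theta(\min\{K,D/\varepsilon\})$. In the second, $\eta=\Theta(\varepsilon^2/\Lambda)$ and $q\ge c\sqrt K$. Substitution in (5) proves both bounds. ∎

**Proof of the impossibility statements in Theorem 3.3.** For mixtures, use the parameters of Theorem 3.1. For point masses, use $b=m=M=1$ and $R=g/(\kappa H)$.

Every child of $\theta=0$ differs from it only in the common reward. Its rewards and values are therefore within $\eta/2$ of those of $\theta=0$. If $\delta\ge\eta/2$, we can supply the model and the exact values of $\theta=0$ on all these instances. The output then has the same law on all of them.

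By Lemmas 4.2 and 4.3, an algorithm that succeeds on $\theta=0$ fails on a uniform child with probability at least $\frac34\cdot\frac{15}{16}>\frac14$. Finally, $\eta$ is $\Theta(\varepsilon^2/D)$ in the first case and $\Theta(\varepsilon^2/\Lambda)$ in the second. ∎

## 5. The Matching Algorithms

### 5.1 Gaussian Smoothing with the Perturbed Policies Retained

Let $\Delta^K$ be the probability simplex, with vertices $e_1,\dots,e_K$.

> **Algorithm 1.** The inputs are $T$ and a radius $\mu$. Set $\lambda=\mu\sqrt{\log K/T}$, and let $w_1\in\Delta^K$ be uniform. For $t=1,\dots,T$:
>
> 1. Draw a standard Gaussian vector $u_t$ in the subspace $\{u:\sum_ku_k=0\}$.
> 2. Query $(w_t+\mu u_t,0)$, and call the answer $\hat L_t$.
> 3. Set $\hat G_t=\hat L_tu_t/\mu$ and $w_{t+1,k}\propto w_{t,k}\exp(-\lambda\hat G_{t,k})$.
>
> Return the uniform distribution on the $T$ queried pairs.

The estimator $\hat G_t$ is generally biased for the return of $\pi_{w_t,0}$. Up to a common shift of its coordinates, however, it is unbiased for the expected return of the perturbed policy. This is why we deploy the perturbed policies.

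**Theorem 5.1.** *If $\mu\sqrt{2KD}\le1$ and $T\ge C\log K$, then the expected loss of Algorithm 1 is at most*

$$\mu\sqrt{2KD}+\frac C\mu\Big(\sqrt{\frac{\log K}T}+\delta\Big),$$

*where $\delta=0$ in the case of noisy values.*

*Proof.* See Appendix C.

Take $\mu=\varepsilon/(16\sqrt{2KD})$ and $T=\lceil C\log K/(\mu\varepsilon)^2\rceil$. The expected loss is then at most $\varepsilon/4$ whenever $\delta\le c\varepsilon^2/\sqrt{KD}$. Markov's inequality gives the upper bound in Theorem 3.1. Since $D\le K$, it also gives $\delta_{\rm mix}\ge c\varepsilon^2/K$.

### 5.2 A Single Softmax Policy

For $\alpha>0$ and $w\in\Delta^K$, define

$$\mathrm{gap}(w)=\max_k\,(w-e_k)\cdot\nabla\mathcal L_\alpha(w)\ge0 .$$

We have $w\cdot J(\pi_{w,\alpha})\ge\mathrm{OPT}-\alpha\log A$. Hence the loss of $\pi_{w,\alpha}$ is at most

$$\alpha\log A+\mathrm{gap}(w). \tag{6}$$

To control the gap we need the gradient at $w$ itself. We obtain it from a quantitative strengthening of the differentiability theorem of Park et al.

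**Theorem 5.2.** *Let $\alpha>0$ and $\rho=\alpha/H$. Let $w,d\in\mathbb R^K$, with $|d\cdot r(s,a)|\le1$ for all $s,a$. Then $f(z)=\mathcal L_\alpha(w+zd)$ extends holomorphically to $|z|<\rho$. Its Taylor coefficients satisfy $|a_j|\le2\rho^{1-j}$ for $j\ge1$.*

*Proof.* Run soft value iteration from $V_0=0$, using the complex reward $(w+zd)\cdot r$ and the principal logarithm. We claim that each iterate is holomorphic in the disc and satisfies $|\mathrm{Im}\,V_t(s)|\le H|\mathrm{Im}\,z|$.

If this holds for $V_t$, then the next action values satisfy

$$|\mathrm{Im}\,Q(s,a)|\le(1+\gamma H)|\mathrm{Im}\,z|=H|\mathrm{Im}\,z| .$$

The numbers $e^{Q(s,a)/\alpha}$ therefore lie in the sector $|\arg|\le H|\mathrm{Im}\,z|/\alpha<1$. Their sum is nonzero and lies in the same sector. Taking $\alpha\log$ proves the claim for $V_{t+1}$.

Thus $f_t=(1-\gamma)\mathbb E\,V_t(s_0)$ satisfies $|\mathrm{Im}f_t|\le\rho$. For $j\ge1$ and $\rho'<\rho$, its $j$th Taylor coefficient equals

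$$\frac{\mathrm i}{\pi\rho'^{\,j}}\int_0^{2\pi}\mathrm{Im}f_t(\rho'e^{\mathrm i\phi})\,e^{-\mathrm ij\phi}\,d\phi .$$

Letting $\rho'\uparrow\rho$ bounds this coefficient by $2\rho^{1-j}$. The functions $f_t$ are consequently locally uniformly bounded. They converge to $f$ on the real interval, so Vitali's theorem completes the proof. ∎

In particular, second derivatives in directions of unit $\ell_1$ norm are at most $\beta:=4/\rho$. By convexity, $\nabla\mathcal L_\alpha$ is $\beta$-Lipschitz from $\ell_1$ to $\ell_\infty$. The gap is then $(2\beta+1)$-Lipschitz on $\Delta^K$.

**Estimating the gradient.** Bernstein's inequality states that $|P'(0)|\le(2p/\rho)\max_{[-\rho/2,\rho/2]}|P|$ for every polynomial $P$ of degree at most $p$. By finite-dimensional duality, there are finitely many nodes $z_i\in[-\rho/2,\rho/2]$ and coefficients $h_i$ such that

$$S:=\sum_i|h_i|\le \frac{2p}\rho,\qquad P'(0)=\sum_ih_iP(z_i)$$

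for all such polynomials. By Theorem 5.2, the degree-$p$ Taylor remainder of $f$ on this interval is at most $2\rho\,2^{-p}$. Hence

$$\Big|f'(0)-\sum_ih_if(z_i)\Big|\le4p\,2^{-p}. \tag{7}$$

From now on let $\alpha=\varepsilon/(2\log A)$, so that $\rho=\varepsilon/(2\Lambda)$. We apply (7) with $d=e_k-w$ for each $k$. All queried weights then sum to one, and all queried values have magnitude at most 2.

**Inexact values.** Formula (7) estimates the gap to within $4p2^{-p}+2p\delta/\rho$. This is at most $\varepsilon/8$ when $p=\lceil C\log(1/\varepsilon)\rceil$ and $\delta\le c\varepsilon^2/(\Lambda\log(1/\varepsilon))$.

A minimizer of $\mathcal L_\alpha$ on $\Delta^K$ has gap zero. A sufficiently fine grid, which can be chosen independently of the instance, therefore contains a point with gap at most $\varepsilon/8$. The grid point with the smallest estimated gap has true gap at most $3\varepsilon/8$. By (6), this completes the proof of Theorem 3.3.

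**Noisy values.** For each $k$, draw one node $i$ with probability $|h_i|/S$. Let $\hat G_k$ be $S\,\mathrm{sign}(h_i)$ times the answer at $w+z_i(e_k-w)$. For any $\zeta\in(0,\varepsilon]$, taking $p=O(\log(1/\zeta))$ gives

$$\big\|\mathbb E\hat G-\nabla\mathcal L_\alpha(w)-s\mathbf 1\big\|_\infty\le\zeta,
\qquad \mathbb E\|\hat G\|_\infty^2\le B^2:=C(p/\rho)^2\log K, \tag{8}$$

where $s=-w\cdot\nabla\mathcal L_\alpha(w)$. Each such estimate uses $K$ queries.

**Lemma 5.3.** *Let $I=\lceil\log_2(\beta/\zeta)\rceil$. From $O\big(I(B/\zeta)^2\log(B/\zeta)\big)$ estimates satisfying (8), one can compute $w\in\Delta^K$ with $\mathbb E\,\mathrm{gap}(w)\le C\zeta I\log K$.*

*Proof.* See Appendix D.

Choose $\zeta=\varepsilon/\mathrm{polylog}(K\Lambda/\varepsilon)$ so that the expected gap is at most $\varepsilon/8$. Markov's inequality and (6) give the upper bound in Theorem 3.2.

## 6. Related Works

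The closest work is that of Park et al. (2024), from which we take the dual formulation, the regularized policies and the use of Gaussian smoothing. They prove consistency of their gradient estimator but give no finite-sample guarantee for the resulting policy. Byeon et al. (2025) improve on that algorithm by using vector policy evaluations. Related dual methods for constrained RL return mixtures (Miryoosefi et al., 2019) or last iterates (Lu et al., 2026). With noisy vector returns, multiplicative weights finds an $\varepsilon$-optimal mixture in $O(\log K/\varepsilon^2)$ evaluations. Theorem 3.1 shows that no redesign of a value-based weight update can approach this rate.

Lower bounds for zeroth-order convex optimization usually concern the quality of an approximate minimizer or saddle point (Shamir, 2013; Risteski and Li, 2016; Dorn et al., 2026). Bounds for minimization cannot yield our exponent, since $\widetilde O(\mathrm{poly}(K)/\varepsilon^2)$ noisy values suffice to minimize $\mathcal L_0$ (Agarwal et al., 2013). Combining that method with the usual smoothness bound on the gap gives only an $\varepsilon^{-6}$ guarantee for one softmax policy. Primal recovery from first-order dual information is studied by Nemirovski et al. (2010). We know of no earlier tight lower bound for recovery from dual values alone.

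Our algorithms use established tools. The one-point estimator and its $\varepsilon^{-4}$ rate go back to Flaxman et al. (2005), and Gaussian smoothing is analyzed by Nesterov and Spokoiny (2017). We also use averaging of best responses (Freund and Schapire, 1999) and the relation between smoothing and perturbed optimization (Abernethy et al., 2014). Section 5.2 draws on higher-order difference estimators (Polyak and Tsybakov, 1990), regularized dual averaging (Xiao, 2010), and recursive regularization (Allen-Zhu, 2018; Foster et al., 2019). The sector argument is familiar from zero-freeness proofs for partition functions (Barvinok, 2016). The change of measure in Section 4.3 is in the spirit of lower bounds for adaptive sensing (Castro, 2014).

## 7. Conclusion

When weights are learned from scalar values, finding a max-min policy is quadratically harder in $1/\varepsilon$ than finding the max-min value. Gaussian smoothing reaches this limit once its perturbed policies are retained, and a single softmax policy incurs a further cost. For noisy values and a single policy, our bounds match only when $K=O(\varepsilon^{-2})$. The regime of larger $K$ and the remaining logarithmic gaps are left open.

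## Appendix A. Solution of the Hard Instances

We prove Lemma 4.1. In the first branch, a sign $\sigma$ adds $g\sigma/(4\kappa)$ to the current scalarized reward and does not affect the future. Its softmax mean is therefore $\tanh(g/(4\kappa\alpha))=\tanh(g/(\kappa H\tau))$.

In the second branch, $\sigma_j$ adds $\sigma_j(X_j+x_j)/4$ to the scalarized reward at every time from $t_j$ onward. It affects neither later contexts nor their contributions. By backward induction, the soft action value is the sum of $H\sigma_j(X_j+x_j)/4$ over the current blocks, plus a term independent of the action.

The softmax thus factorizes over the signs and has the stated means. Block $j$ contributes $(H/4)\Phi_\tau(X_j+x_j)$ to the unnormalized soft value at time $t_j$. Multiplying by $(1-\gamma)\gamma^{t_j}/2$ and taking expectations gives (2). The same argument applies at $\alpha=0$ with uniform tie-breaking.

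Oddness and monotonicity of $\varphi_\tau$ are immediate. The average over the bonus grid telescopes:

$$\varphi_\tau(s+\eta)-\varphi_\tau(s)=\frac{\tanh((s+R+\eta)/\tau)+\tanh((R-s)/\tau)}{2N+1}.$$

If $|s|\le R$, then $s+R+\eta$ and $R-s$ are nonnegative, and one of them is at least $R$. For $\tau\le R$, the difference is therefore at least $\tanh(1)/(2N+1)\ge1/(4N)$. Oddness gives the other half of (3). ∎

## Appendix B. Proof of Regularity

We prove Lemma 4.2. Let $Z$ be the normalized return of $z$ with the slot terms $\eta\sigma_j\sum_\ell v_{j\ell\theta_{j\ell}}$ omitted. These terms have total magnitude at most $bm\eta\le\varepsilon$. Hence

$$\min_kJ_k(\nu)\le\tfrac12+\tfrac14\big(Z+\varepsilon-\|Y\|_\infty\big).$$

Consider the policy that chooses $+1$ in the first branch and $\sigma_j=\mathrm{sign}(x_j)$ in the second, with a fair coin when $x_j=0$. It maximizes every term of $Z$, and attains

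$$Z^*=\frac g2+\sum_j\omega_j\mathbb E|x_j| .$$

Its choices are independent of $v$, so its feature returns and its expected slot terms vanish. Thus $\mathrm{OPT}\ge\frac12+\frac14Z^*$. Every $\varepsilon$-optimal mixture therefore satisfies

$$(Z^*-Z)+\|Y\|_\infty\le5\varepsilon. \tag{9}$$

This proves the first assertion.

If $\tau>R\ge g/(\kappa H)$, then the first branch contributes at least $\frac g2(1-\tanh1)\ge g/10$ to $Z^*-Z$. By (9),

$$\nu(\tau>R)\le50\varepsilon/g. \tag{10}$$

**Case (i).** Condition on $(w,\alpha)$ and $v$, and suppose that $|X_j|>R$. The conditional mean of $\sigma_j$ then has the same sign for every value of $x_j$. It follows that $\mathbb E[x_j\sigma_j]\le\frac12\mathbb E|x_j|$.

Since $\mathbb E|x_j|\ge R/2$ and $\omega_j\ge1/4$, block $j$ contributes at least $\frac R{16}\Pr(|X_j|>R)$ to $Z^*-Z$. With $R=g/b$, inequalities (9) and (10) give

$$\frac1b\sum_j\Pr(\tau>R\text{ or }|X_j|>R)\le\frac{130\varepsilon}g<\frac1{64}.$$

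By Markov's inequality, at most $b/16$ blocks are irregular.

**Case (ii).** Since $\nu$ is a point mass, (10) forces $\tau\le R$. Write $X_1=a\cdot v+U_0$, where $v$ now denotes the vector of the $n$ feature signs. The term $U_0$ collects the zero-indexed signs. It is symmetric and independent of $v$, and $|U_0|\le m\eta\le R/10^4$.

If $\|a\|_2\le R/4$, then Chebyshev's inequality gives

$$\Pr(|X_1|>R)\le\Pr(|a\cdot v|>R/2)\le1/4,$$

so the block is regular.

Suppose instead that $\|a\|_2>R/4$. The function $\psi(s)=\mathbb E\varphi_\tau(s+U_0)$ is odd and nondecreasing. By (3),

$$\psi(R/8)\ge\varphi_\tau(R/10)\ge\frac{\lfloor N/10\rfloor}{4N}\ge\frac1{50}.$$

As $\mathbb E(a\cdot v)^4\le3\|a\|_2^4$, the Paley–Zygmund inequality gives $\Pr(|a\cdot v|\ge\|a\|_2/2)\ge3/16$. By (4),

$$a\cdot Y=\tfrac12\,\mathbb E[(a\cdot v)\psi(a\cdot v)]\ge\frac{3\|a\|_2}{3200}.$$

On the other hand, (9) gives $a\cdot Y\le5\varepsilon\sqrt n\,\|a\|_2\le\|a\|_2/2000$. This is a contradiction. ∎

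## Appendix C. Proof of the Gaussian Smoothing Bound

We prove Theorem 5.1 in three steps.

**Step 1. Gaussian width.** We show that

$$W:=\mathbb E\max_\pi u_t\cdot J(\pi)\le\sqrt{2KD}. \tag{11}$$

By Jensen's inequality, replacing $u_t$ with a standard Gaussian vector $u\in\mathbb R^K$ cannot decrease $W$. Since $J\in[0,1]^K$, we have $W\le K$.

Next, fix the random seeds that generate the initial state and the transitions. The reward at time $t$ is then one of at most $A^{t+1}$ vectors, each of Euclidean norm at most $\sqrt K$. The expected maximum of their inner products with $u$ is at most $\sqrt{2K(t+1)\log A}$. Averaging over the seeds gives

$$W\le(1-\gamma)\sum_t\gamma^t\sqrt{2K(t+1)\log A}\le\sqrt{2KH\log A}.$$

The two bounds prove (11).

**Step 2. Regret.** Put $J_t=J(\pi_{w_t+\mu u_t,0})$, and define

$$R_{t,k}=(w_t-e_k)\cdot J_t,\qquad \hat R_{t,k}=(w_t-e_k)\cdot\hat G_t .$$

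First consider noisy values. On the hyperplane of weights summing to one, $\mathcal L_0$ is Lipschitz and almost everywhere differentiable. Where it is differentiable, its directional derivatives are given by the return of any optimal policy. Gaussian integration by parts therefore shows that $R_{t,k}-\hat R_{t,k}$ has mean zero given the past.

The function $u\mapsto\mathcal L_0(w_t+\mu u)$ is 1-Lipschitz, and its Gaussian mean lies in $[0,1+\mu W]\subseteq[0,2]$. Thus $\hat L_t$ has conditional sub-Gaussian norm $O(1)$. The same is true of $(w_t-e_k)\cdot u_t$. Both $\hat R_{t,k}$ and $R_{t,k}-\hat R_{t,k}$ consequently have conditional subexponential norm $O(1/\mu)$.

Let $\Gamma_t=\sum_k\exp(\lambda\sum_{s\le t}\hat R_{s,k})$. The normalized summands of $\Gamma_{t-1}$ are the coordinates of $w_t$, and $\sum_kw_{t,k}\hat R_{t,k}=0$. Using $e^x\le1+x+x^2e^{|x|}$ and $\lambda\le c\mu$, we obtain

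$$\mathbb E[\Gamma_t\mid\text{past}]\le\Gamma_{t-1}(1+C\lambda^2/\mu^2).$$

Jensen's inequality now gives

$$\mathbb E\max_k\sum_t\hat R_{t,k}\le\frac{\log K}\lambda+\frac{C\lambda T}{\mu^2}.$$

Each martingale $\sum_t(R_{t,k}-\hat R_{t,k})$ has moment generating function at most $\exp(CT\lambda^2/\mu^2)$ at $\lambda$. The expected maximum of these $K$ martingales therefore obeys the same bound.

For inexact values, the argument for $\Gamma_t$ is unchanged. We apply the martingale argument to the estimator formed from exact values. That estimator differs from $\hat R_{t,k}$ by at most $(\delta/\mu)|(w_t-e_k)\cdot u_t|$.

The variables $|(w_t-e_k)\cdot u_t|$ have conditional sub-Gaussian norm $O(1)$. The expected maximum over $k$ of their sums is thus $O(T+\log K)=O(T)$. We may assume $\delta\le1$, since otherwise the theorem is trivial. In both cases,

$$\mathbb E\max_k\frac1T\sum_tR_{t,k}\le\frac C\mu\Big(\sqrt{\frac{\log K}T}+\delta\Big). \tag{12}$$

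**Step 3. Loss.** Let $J^*$ be the return of a max-min policy. Optimality at the perturbed weight gives

$$w_t\cdot J_t\ge w_t\cdot J^*+\mu u_t\cdot(J^*-J_t).$$

Hence $\mathbb E[w_t\cdot J_t]\ge\mathrm{OPT}-\mu W$. The output satisfies

$$\min_kJ_k(\nu)=\frac1T\sum_tw_t\cdot J_t-\max_k\frac1T\sum_tR_{t,k}.$$

Together with (11) and (12), this proves the theorem. ∎

## Appendix D. Proof of the Small-Gap Lemma

We prove Lemma 5.3. Let $q=2+\log K$. Write $\|\cdot\|_*$ for the $\ell_q$ norm and $\|\cdot\|$ for its dual. Then $\|x\|\le\|x\|_1\le e\|x\|$ and $\|x\|_*\le e\|x\|_\infty$.

The function $\psi(x)=\frac{q-1}2\|x\|^2$ is 1-strongly convex with respect to $\|\cdot\|$ (Ball et al., 1994). Its gradient satisfies $\|\nabla\psi(x)\|_*=(q-1)\|x\|$.

Choose any $w_0\in\Delta^K$. At stage $j=1,\dots,I$, put

$$\lambda_j=2^j\zeta,\qquad \Psi_j(w)=\sum_{i\le j}\lambda_i\psi(w-w_{i-1}),\qquad x_j=\arg\min_{\Delta^K}(\mathcal L_\alpha+\Psi_j).$$

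**Step 1. One stage.** We compute $w_j$ such that

$$\mathbb E\|w_j-x_j\|\le C2^{-j}. \tag{13}$$

Condition on the earlier stages. For $t=1,\dots,n_0$, obtain an estimate $\hat G_t$ at

$$u_t=\arg\min_{u\in\Delta^K}\Big\{\sum_{s<t}\hat G_s\cdot u+t\Psi_j(u)\Big\}.$$

Let $\ell_t(u)=\hat G_t\cdot u+\Psi_j(u)$ and $M_t=\min_{\Delta^K}\sum_{s\le t}\ell_s$. The function defining $u_t$ is $t\lambda_j$-strongly convex, so

$$M_t\ge M_{t-1}+\ell_t(u_t)-\frac{\|\hat G_t\|_*^2}{2t\lambda_j}.$$

Summing over $t$ gives

$$\mathbb E\sum_t\big[\ell_t(u_t)-\ell_t(x_j)\big]\le\frac{CB^2\log(2n_0)}{\lambda_j}.$$

Multiples of $\mathbf 1$ vanish against $u_t-x_j$. By (8) and strong convexity, the conditional mean of each summand is therefore at least

$$\frac{\lambda_j}2\|u_t-x_j\|^2-e\zeta\|u_t-x_j\|\ge\frac{\lambda_j}4\|u_t-x_j\|^2-\frac{e^2\zeta^2}{\lambda_j}.$$

Take $n_0=\lceil C(B/\zeta)^2\log(B/\zeta)\rceil$, and let $w_j$ be the average of the $u_t$. Then $\mathbb E\|w_j-x_j\|^2\le C\zeta^2/\lambda_j^2$, which proves (13).

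**Step 2. The final gap.** Comparing the optimality of $x_j$ and $x_{j+1}$ gives $\psi(x_{j+1}-w_j)\le\psi(x_j-w_j)$. Thus $\|x_{j+1}-w_j\|\le\|x_j-w_j\|$.

The triangle inequality and (13) now imply $\mathbb E\|x_I-w_{i-1}\|\le C2^{-i}$ for $2\le i\le I$. The same bound holds for $i=1$ because the simplex has bounded diameter. Hence

$$\mathbb E\|\nabla\Psi_I(x_I)\|_*\le Cq\sum_{i\le I}\lambda_i2^{-i}=CqI\zeta .$$

First-order optimality of $x_I$ gives $\mathrm{gap}(x_I)\le2\|\nabla\Psi_I(x_I)\|_*$. Finally, the Lipschitz bound on the gap and (13) yield

$$\mathbb E\,\mathrm{gap}(w_I)\le CqI\zeta+C\beta2^{-I}\le C\zeta I\log K .$$

The procedure uses $In_0$ estimates, as claimed. ∎
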